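# A direct proof of the sum formula for enlargements of maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider two maximal monotone operators on a real Banach space, with representative functions whose domains have intersecting projections on the space. Boţ and Csetnek proved that a weak\* closedness condition is equivalent to an exact formula for the enlargement of their sum. We give a short proof of this theorem in its full generality. The two sides of the formula are read off from one convex set of affine functions and from its closure. No inf-convolution formula is needed, and the only results quoted are the separation theorem and the Fenchel-Moreau theorem.

**Key Words.** maximal monotone operator, representative function, enlargement, affine minorant, closedness-type condition

**AMS subject classification.** 47H05, 46N10

## 1 Introduction and motivation

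The calculus of $\varepsilon$-subdifferentials is governed by the epigraphs of conjugate functions. Let $f,g$ be proper, convex and lower semicontinuous functions on a real Banach space $X$, finite at a common point. Burachik and Jeyakumar [4] showed that weak\* closedness of $\operatorname{epi}(f^*)+\operatorname{epi}(g^*)$ characterizes the rule

$$\partial_\varepsilon(f+g)(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(\partial_{\varepsilon_1}f(x)+\partial_{\varepsilon_2}g(x)\big)\quad\text{for all }\varepsilon\ge0,\ x\in X, \tag{1}$$

which goes back to Hiriart-Urruty [10].

For a maximal monotone operator, the role of the $\varepsilon$-subdifferential is played by the enlargements attached to its representative functions (see [5, 8]). Boţ and Csetnek [2, Theorem 11] found the counterpart of the above characterization in this setting. It is stated, with its hypotheses, as Theorem 3 below. For background on closedness-type conditions and their use for monotone operators we refer to [1, 6].

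The only proof of this theorem known to us is the original one. It starts from a quoted closure formula for marginal functions and derives a duality theorem for perturbation functions. This is specialized to sums and then, through auxiliary functions of three variables, to an exact bivariate inf-convolution formula. Finally, that formula is shown to be equivalent to the sum rule for enlargements, with the help of results from [5]. The same route through perturbation functions is taken for a related bivariate formula in [3, Section 2].

Our purpose is to show that these intermediate results can be omitted. We regard the set $M$ in the closedness condition as a set of affine functions. The sum of the enlargements then describes membership in $M$, while the enlargement of the sum describes membership in the closure of $M$. Thus the two conditions of the theorem say the same thing, except that one allows negative $\varepsilon$, and a single evaluation excludes this case.

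Section 2 contains one separation argument. Section 3 contains one inequality for monotone operators and the proof of the theorem. Both auxiliary facts are known and are proved here in full. Our contribution is the direct passage from them to the theorem.

## 2 The closure of a set of affine functions

We begin with notation. Let $Z$ be a real separated locally convex space with topological dual $Z^*$. The space $Z^*\times\mathbb R$ always carries the product of the weak\* topology $\omega(Z^*,Z)$ and the usual topology of $\mathbb R$, and $\operatorname{cl}$ denotes closure in this topology. A set $M$ is *closed regarding* a set $W$ if $\operatorname{cl}(M)\cap W=M\cap W$.

For $f:Z\to\overline{\mathbb R}$ we write $\operatorname{dom}(f)=\{z:f(z)<+\infty\}$, $\operatorname{epi}(f)=\{(z,r)\in Z\times\mathbb R:f(z)\le r\}$ and $f^*(z^*)=\sup_{z\in Z}\{\langle z^*,z\rangle-f(z)\}$. The function $f$ is *proper* if it is somewhere finite and nowhere $-\infty$.

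We identify $m=(z^*,r)\in Z^*\times\mathbb R$ with the affine function

$$m(z)=\langle z^*,z\rangle-r .$$

We use the following two textbook results.

*Separation theorem* ([11, Theorems 3.4 and 3.10]). If $M\subseteq Z^*\times\mathbb R$ is nonempty and convex and $m_0\notin\operatorname{cl}(M)$, then there is $(z,t)\in Z\times\mathbb R$ such that the functional $L(z^*,r)=\langle z^*,z\rangle-tr$ satisfies $\sup_M L<L(m_0)$.

*Fenchel-Moreau theorem* ([12, Theorem 2.3.3]). If $f:Z\to\overline{\mathbb R}$ is proper, convex and lower semicontinuous, then $f^*$ is proper and $f(z)=\sup_{z^*\in Z^*}\{\langle z^*,z\rangle-f^*(z^*)\}$ for all $z\in Z$.

**Lemma 1** *Let $M\subseteq Z^*\times\mathbb R$ be a convex set with $M+(\{0\}\times\mathbb R_+)\subseteq M$. Suppose that $H(z):=\sup_{m\in M}m(z)$ is finite at some $z_0\in Z$. Then*

$$\operatorname{cl}(M)=\{m\in Z^*\times\mathbb R: m\le H\text{ on }Z\}.$$

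**Proof.** The right-hand side contains $M$, and it is closed because each evaluation $m\mapsto m(z)$ is continuous.

Now let $m_0\notin\operatorname{cl}(M)$. The set $M$ is nonempty since $H(z_0)$ is finite, so we can take $(z,t)$ and $L$ from the separation theorem. As the last coordinate of a point of $M$ can be increased at will, $t\ge0$. After multiplying $(z,t)$ by a large positive number, we may assume that

$$\sup\nolimits_M L+H(z_0)<L(m_0)+m_0(z_0).$$

The point $z_1=(z+z_0)/(1+t)$ satisfies $(1+t)\,m(z_1)=L(m)+m(z_0)$ for every $m\in Z^*\times\mathbb R$. Therefore

$$(1+t)H(z_1)\le\sup\nolimits_M L+H(z_0)<(1+t)\,m_0(z_1),$$

so $m_0$ is not a minorant of $H$. ■

**Remark 1** *Lemma 1 is a form of the generalized Farkas lemma (see [9, Theorem 3.1] for the finite-dimensional version). Adding the evaluation at $z_0$ to $L$ is the familiar device for tilting a vertical hyperplane, as in the proof of [7, Chapter I, Proposition 3.1]. Applying it for every $t\ge 0$ avoids a distinction of cases.*

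## 3 The enlargement of a sum

From now on $X$ is a real Banach space, regarded as a subspace of $X^{**}$. An operator $S:X\rightrightarrows X^*$ with graph $G(S)$ is *monotone* if $\langle y^*-x^*,y-x\rangle\ge0$ for all $(x,x^*),(y,y^*)\in G(S)$. It is *maximal monotone* if, in addition, every pair $(x,x^*)$ satisfying this inequality for all $(y,y^*)\in G(S)$ belongs to $G(S)$. In that case $G(S)\neq\emptyset$.

**Definition 1** *A **representative function** of a monotone operator $S$ is a convex, norm lower semicontinuous function $h_S:X\times X^*\to\overline{\mathbb R}$ such that $h_S(x,x^*)\ge\langle x^*,x\rangle$ everywhere, with equality on $G(S)$.*

If $S$ is maximal monotone, then $h_S$ is proper. Its conjugate is defined on $X^*\times X^{**}$ and gives the enlargements

$$S^\varepsilon_{h_S^*}(x)=\{u^*\in X^*:h_S^*(u^*,x)\le\varepsilon+\langle u^*,x\rangle\},\qquad \varepsilon\ge0,\ x\in X.$$

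The next fact is contained in [5], and the argument is Fitzpatrick's [8].

**Lemma 2** *Let $S$ be maximal monotone with representative function $h_S$. Then $h_S^*(u^*,x)\ge\langle u^*,x\rangle$ for all $(x,u^*)\in X\times X^*$, and equality implies $u^*\in S(x)$.*

**Proof.** For $(y,y^*)\in G(S)$ we have $h_S(y,y^*)=\langle y^*,y\rangle$, so the definition of the conjugate gives

$$h_S^*(u^*,x)-\langle u^*,x\rangle\ge-\langle y^*-u^*,y-x\rangle .$$

If the left-hand side is at most $0$, then $u^*\in S(x)$ by maximality. The choice $(y,y^*)=(x,u^*)$ then shows that the left-hand side equals $0$. ■

Let $S$ and $T$ be maximal monotone, with representative functions $h_S$ and $h_T$. As in [2], put

$$(h_S\Box_2h_T)(y,y^*)=\inf\{h_S(y,p^*)+h_T(y,q^*):p^*+q^*=y^*\}$$

and $h(x,x^*)=(h_S\Box_2h_T)^*(x^*,x)$. Written out, this is

$$h(x,x^*)=\sup_{y\in X,\ p^*,q^*\in X^*}\big\{\langle x^*,y\rangle+\langle p^*+q^*,x\rangle-h_S(y,p^*)-h_T(y,q^*)\big\}. \tag{2}$$

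We also set

$$(S+T)_h^\varepsilon(x)=\{x^*\in X^*:h(x,x^*)\le\varepsilon+\langle x^*,x\rangle\}$$

and $\Delta_X=\{(x,x):x\in X\}$, and we denote by $\operatorname{pr}_X$ the projection of $X\times X^*$ onto $X$. We can now prove the theorem of Boţ and Csetnek.

**Theorem 3** ([2, Theorem 11]) *Let $S,T:X\rightrightarrows X^*$ be maximal monotone operators with representative functions $h_S,h_T$ such that $\operatorname{pr}_X(\operatorname{dom}(h_S))\cap\operatorname{pr}_X(\operatorname{dom}(h_T))\ne\emptyset$, and let $h$ be given by (2). The following are equivalent:*

*(i) the set*
$$M=\{(a^*+b^*,u^{**},v^{**},r):h_S^*(a^*,u^{**})+h_T^*(b^*,v^{**})\le r\}$$
*is closed regarding $X^*\times\Delta_X\times\mathbb R$ in $(X^*,\omega(X^*,X))\times(X^{**},\omega(X^{**},X^*))\times(X^{**},\omega(X^{**},X^*))\times\mathbb R$;*

*(ii) for all $\varepsilon\ge0$ and all $x\in X$,*
$$(S+T)^\varepsilon_h(x)=\bigcup_{\substack{\varepsilon_1,\varepsilon_2\ge0\\ \varepsilon_1+\varepsilon_2=\varepsilon}}\big(S^{\varepsilon_1}_{h_S^*}(x)+T^{\varepsilon_2}_{h_T^*}(x)\big).$$

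**Proof.** Let $Z=X\times X^*\times X^*$ with the norm topology, so that the space in (i) is $Z^*\times\mathbb R$. The set $M$ is convex because $h_S^*$ and $h_T^*$ are convex, and it is stable under increasing $r$. In the supremum of its elements, $(a^*,u^{**})$ and $(b^*,v^{**})$ vary independently. Hence the Fenchel-Moreau theorem for $h_S$ and for $h_T$ gives

$$\sup_{m\in M}m(y,p^*,q^*)=h_S(y,p^*)+h_T(y,q^*).$$

By hypothesis this function is finite somewhere, so Lemma 1 applies to $M$.

Write the points of $X^*\times\Delta_X\times\mathbb R$ as

$$m=(x^*,x,x,\varepsilon+\langle x^*,x\rangle),\qquad x\in X,\ x^*\in X^*,\ \varepsilon\in\mathbb R .$$

By Lemma 1 and (2),

$$m\in\operatorname{cl}(M)\iff h(x,x^*)\le\varepsilon+\langle x^*,x\rangle. \tag{3}$$

By the definition of $M$, we have $m\in M$ if and only if $x^*=u^*+v^*$ for some $u^*,v^*\in X^*$ with

$$\big[h_S^*(u^*,x)-\langle u^*,x\rangle\big]+\big[h_T^*(v^*,x)-\langle v^*,x\rangle\big]\le\varepsilon. \tag{4}$$

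Both brackets are nonnegative by Lemma 2. So (4) holds exactly when they are bounded above by numbers $\varepsilon_1,\varepsilon_2\ge0$ with $\varepsilon_1+\varepsilon_2=\varepsilon$.

Thus, for $\varepsilon\ge0$, the element $x^*$ lies in the left-hand side of (ii) if and only if $m\in\operatorname{cl}(M)$, and in the right-hand side if and only if $m\in M$. In other words, (ii) asserts that

$$m\in\operatorname{cl}(M)\iff m\in M$$

whenever $\varepsilon\ge0$, while (i) asserts this for all real $\varepsilon$. In particular, (i) implies (ii).

For the converse it suffices to show that, under (ii), no $m$ with $\varepsilon<0$ belongs to $\operatorname{cl}(M)$. If one did, (3) would give $h(x,x^*)<\langle x^*,x\rangle$, and so $x^*\in(S+T)^0_h(x)$. By (ii) and Lemma 2, $x^*=u^*+v^*$ with $u^*\in S(x)$ and $v^*\in T(x)$. Taking $(y,p^*,q^*)=(x,u^*,v^*)$ in (2) yields

$$h(x,x^*)\ge2\langle x^*,x\rangle-\langle u^*,x\rangle-\langle v^*,x\rangle=\langle x^*,x\rangle,$$

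a contradiction. ■

**Remark 2** *The splitting of $\varepsilon$ is the usual one from the proof of (1), and the test point in the last step is taken from [2]. Checking closedness along vertical lines is suggested, for the perturbational duality theorem, in [2, Remark 2]. The saving here comes from comparing (i) and (ii) directly through (3) and (4). The inf-convolution of $h_S^*$ and $h_T^*$ is never formed, so neither its exactness nor its infinite values have to be discussed.*

**Remark 3** *The point $x$ stays fixed throughout the proof. Hence, under the hypotheses of Theorem 3, the formula in (ii) holds at a given $x$ for all $\varepsilon\ge0$ if and only if $M$ is closed regarding $X^*\times\{(x,x)\}\times\mathbb R$.*

**Remark 4** *Under the hypotheses and the equivalent conditions of Theorem 3, $h$ is a representative function of $S+T$ (cf. [2, Theorem 10]), which explains the notation $(S+T)_h^\varepsilon$. Indeed, $h$ is convex and lower semicontinuous by (2), and the last step of the proof shows that $h(x,x^*)\ge\langle x^*,x\rangle$ everywhere. For $u^*\in S(x)$, $(y,y^*)\in\operatorname{dom}(h_S)$ and $0<\lambda\le1$, Definition 1 gives*

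$$\lambda h_S(y,y^*)+(1-\lambda)\langle u^*,x\rangle\ge\langle u^*+\lambda(y^*-u^*),\,x+\lambda(y-x)\rangle .$$

*Subtracting $\langle u^*,x\rangle$, dividing by $\lambda$ and letting $\lambda\downarrow0$, we get $\langle u^*,y\rangle+\langle y^*,x\rangle-h_S(y,y^*)\le\langle u^*,x\rangle$. Hence $u^*\in S^0_{h_S^*}(x)$. The same holds for $T$, so (ii) with $\varepsilon=0$ gives $h(x,x^*)=\langle x^*,x\rangle$ on $G(S+T)$.*

We close by recovering the motivating result from Lemma 1 in the same way. Recall that $x^*\in\partial_\varepsilon f(x)$ means $f(x)+f^*(x^*)\le\varepsilon+\langle x^*,x\rangle$.

**Corollary 4** ([4, Theorem 1]) *Let $f,g:X\to\overline{\mathbb R}$ be proper, convex and lower semicontinuous, with $\operatorname{dom}(f)\cap\operatorname{dom}(g)\neq\emptyset$. Then (1) holds if and only if $N=\operatorname{epi}(f^*)+\operatorname{epi}(g^*)$ is closed in $(X^*,\omega(X^*,X))\times\mathbb R$.*

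**Proof.** The supremum of the elements of $N$ is $f+g$. By Lemma 1, $\operatorname{cl}(N)$ is the set of continuous affine minorants of $f+g$. Outside $\operatorname{dom}(f)\cap\operatorname{dom}(g)$ both sides of (1) are empty. For $x$ in this intersection, evaluation at $x$ shows that every such minorant has the form

$$m=(x^*,\ \varepsilon+\langle x^*,x\rangle-f(x)-g(x))\quad\text{with }\varepsilon\ge0.$$

A point of this form lies in $\operatorname{cl}(N)$ if and only if $x^*\in\partial_\varepsilon(f+g)(x)$. It lies in $N$ if and only if $x^*=u^*+v^*$ with

$$\big[f(x)+f^*(u^*)-\langle u^*,x\rangle\big]+\big[g(x)+g^*(v^*)-\langle v^*,x\rangle\big]\le\varepsilon .$$

As both brackets are nonnegative, this says that $x^*$ belongs to the right-hand side of (1). Hence (1) is equivalent to $\operatorname{cl}(N)=N$. ■
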